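# Linked $B$-tests: A Fourth Power Law for Kernel Two-Sample Tests on Adjacent Blocks

Claude

*Autonomous unpublished manuscript*

## Abstract

The $B$-test evaluates a kernel only inside disjoint blocks of $B$ observations. We determine, up to logarithmic factors, how much is gained by also evaluating it between adjacent blocks. The setting is a fixed bounded kernel, a fixed distribution $P$, and local alternatives in a fixed bounded direction. From these kernel values we construct a statistic that is asymptotically equivalent to the $B$-test statistic with block size $N$, whenever $B\le N=o((B/\log B)^4)$. In particular, blocks of size $B\gg n^{1/4}\log n$ reproduce the quadratic time maximum mean discrepancy (MMD) statistic on $n$ samples. The exponent is optimal: for a Gaussian kernel and one distribution on a compact subset of $\ell^2$, no test based on these values has a better detection rate than a $B$-test with block size $(B\log B)^4$. Under a leverage condition with decay exponent $\beta\ge1$, the exponent $4$ becomes $2+2\beta$ in both bounds.

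## 1 Introduction

Let $x_1,\dots,x_n\sim P$ and $y_1,\dots,y_n\sim Q$ be independent. We wish to test $\mathcal H_0:P=Q$, and we measure departures from it by the squared MMD $\eta$ [2]. The quadratic time U-statistic detects $\eta\gg 1/n$. The $B$-test of Zaremba, Gretton and Blaschko [1] averages this statistic over disjoint blocks of size $B$. It uses $O(nB)$ kernel evaluations and detects $\eta\gg(nB)^{-1/2}$.

The same tradeoff appears in high dimension [5], and for incomplete U-statistics that sum over $B$ subdiagonals of the Gram matrix [4]. Domingo-Enrich, Dwivedi and Mackey [3, Proposition 2] showed that block and incomplete tests need quadratic time to match the complete test. Better tradeoffs have come from changing how the data are accessed. Coresets [3] and Nyström landmarks [6] compare observations that are far apart in the sample, while random features [7] and fast summation [8] use the coordinates of the data and the form of the kernel.

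These methods give up a useful property of the $B$-test: it sees the data only through the kernel, and never needs an observation more than $B$ steps old. This matters when raw data can be kept only for a limited time [9]. We ask how far the $B$-test can be improved while keeping this property.

Call a test *linked* if it depends on the data only through kernel values between points in the same or in adjacent blocks. Tests based on $B$ subdiagonals are linked, and every linked test is based on at most $2B$ subdiagonals. Say that a test has *effective block size* $N\le n$ if its detection boundary is $\eta\asymp(nN)^{-1/2}$. For a fixed bounded kernel, a fixed $P$ and local alternatives, we prove the following.

- Linked tests reach any effective block size $N=o((B/\log B)^4)$ between $B$ and $n$, with the same limiting null distribution and power as a $B$-test with blocks of size $N$ (Theorem 2.1).
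- For a particular Gaussian kernel and $P$, no linked test has effective block size of larger order than $(B\log B)^4$. On the same example, no test confined to disjoint blocks improves on the rate of the $B$-test (Theorem 3.1).

Thus the block size needed to match the quadratic time test falls from order $n$ to $n^{1/4}$, up to a logarithm, and in general no further. Both theorems are proved for a family of spectral conditions, under which the critical size is $n^{1/(2+2\beta)}$ up to logarithms.

The construction carries a coordinate system from block to block. Aligning overlapping submatrices in sequence is an established idea in matrix completion [10, 11, 12]. The closest analysis, by Zheng and Tang [11], concerns low rank matrices with independent noise. In the homogeneous case it allows a number of links of the order of the square root of the overlap. Here the rank may be infinite, the errors are dependent, and the chain has nearly $B^3$ links. We therefore compose ridge regressions and orthogonalize only the end-to-end product.

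The lower bound uses a slow rotation in the manner of Mermin and Wagner [13], an idea applied to group synchronization in [14]. We combine it with an erasure argument in the spirit of information percolation [15] and the usual second moment method [24]. The kernel values are exact, so the noise that hides the rotation must come from the distribution itself.

## 2 Theory

We first define the statistic and derive its asymptotics from a statement about products of ridge regression operators. We then bound the moments of one such operator, and finally control the product.

We write $|\cdot|$ for the norm of a vector and the Hilbert–Schmidt norm of an operator, $\|\cdot\|$ for the operator norm, and $\|\cdot\|_p$ for the $L^p$ norm of a random variable. If $T=\sum_i s_iu_iv_i^*$ is a singular value decomposition with all $s_i>0$, its polar factor is $\operatorname{pol}(T)=\sum_i u_iv_i^*$.

### 2.1 Definition and asymptotics of the linked block-MMD

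Let $k$ be a measurable kernel with $k(x,x)\le1$, separable RKHS $\mathcal F$ and feature map $\phi$. Put $\xi_i=\phi(x_i)-\phi(y_i)$, $\mu=\mathbb E\xi_i$ and $\eta=|\mu|^2$. Suppose that $B$ divides $N$ and $N$ divides $n$. Split the indices into consecutive *runs* of length $N$, and each run into $L=N/B$ blocks. The $B$-test statistic with block size $N$, written $\hat\eta_N$, is the average over runs of
$$\frac1{N(N-1)}\sum_{i\ne j}\langle\xi_i,\xi_j\rangle .$$

Let $\Sigma=\mathbb E_{x\sim P}\,\phi(x)\phi(x)^*\neq0$, with positive eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. Let $\mathcal F_P$ be the closure of its range, which contains $\phi(x)$ for $P$-almost every $x$. We fix $\beta\ge1$ and $c_0\ge1$ such that, for $P$-almost every $x$,
$$\langle\phi(x),(\Sigma+\rho I)^{-1}\phi(x)\rangle\le c_0\rho^{-1/\beta}\qquad(0<\rho\le1).\tag{1}$$
**This always holds with $\beta=c_0=1$.** For $\beta>1$ it is a condition familiar from kernel regression [16]. It holds, for instance, if $\lambda_j=O(j^{-\beta})$ and the $L^2(P)$-normalized eigenfunctions are uniformly bounded. Set
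$$m=\Big\lceil\big(N(\log B)^{4\beta}\big)^{1/(2+2\beta)}\Big\rceil,\qquad \theta=(20\beta\log m)^{-2},\qquad\rho=\Big(\frac{c_0}{m\theta}\Big)^{\beta}.\tag{2}$$

Within a run, call the first $m$ indices of each block *anchors*. Let $\Phi_b:\mathbb R^m\to\mathcal F$ have as columns the $\phi(x_i)$ for the anchors $i$ of block $b$, and let $K_{bc}=\Phi_b^*\Phi_c$. Define
$$A_b=\Phi_b(m\rho I+K_{bb})^{-1}\Phi_b^*,\qquad T_b=A_b\cdots A_1,\qquad W_b=\operatorname{pol}(T_b).$$
The operator $A_b$ refits a function by ridge regression on the anchors of block $b$. The linked statistic $\tilde\eta_N$ is the average over runs of
$$\frac1{N(N-1)}\sum_{\substack{i\ne j\\ \text{not anchors}}}\langle W_{b(i)}^*\xi_i,\,W_{b(j)}^*\xi_j\rangle,$$
where $b(i)$ is the block containing $i$.

To see that this statistic is linked, write $T_b=\Phi_bC_b\Phi_1^*$, where
$$C_1=(m\rho I+K_{11})^{-1},\qquad C_b=(m\rho I+K_{bb})^{-1}K_{b,b-1}C_{b-1}.$$
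Since $\Phi_b=\operatorname{pol}(\Phi_b)K_{bb}^{1/2}$, the vectors $W_b^*\xi_i$ have the same inner products as the vectors
$$\operatorname{pol}\big(K_{bb}^{1/2}C_bK_{11}^{1/2}\big)^{\top}(K_{bb}^{1/2})^{+}\,\Phi_b^*\xi_i\in\mathbb R^m,$$
where $^+$ denotes the pseudoinverse. The statistic is therefore computed in one pass with $O(nm)$ kernel evaluations. Only $m$ anchors and $O(m^2)$ numbers pass from one block to the next.

**Theorem 2.1.** *Fix $k$ and $P$ satisfying (1), and a bounded function $g$ with $\int g\,dP=0$. Let $dQ_n=(1+t_ng)\,dP$ with $t_n\to0$, and let $\eta_n$ be the squared MMD between $P$ and $Q_n$. Suppose that $B\to\infty$ and*
$$N(\log B)^{4\beta}=o(B^{2+2\beta}).$$
*Then*
$$\mathbb E(\tilde\eta_N-\hat\eta_N)^2=o\Big(\eta_n^2+\frac1{nN}\Big).$$

Under $\mathcal H_0$ (the case $g=0$), and whenever $\eta_n=O((nN)^{-1/2})$, the statistics $\sqrt{nN}\,\tilde\eta_N$ and $\sqrt{nN}\,\hat\eta_N$ thus have the same limits. The null limit is Gaussian if $n/N\to\infty$ [1], and a weighted sum of centered $\chi^2$ variables if $N=n$ [2]. With the same thresholds, the two tests have the same asymptotic level and power. Taking $\beta=1$ and $N=n$ recovers the quadratic time test as soon as $B/(n^{1/4}\log n)\to\infty$.

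There is also a threshold valid for every $n$. Under $\mathcal H_0$ and given the anchors, the terms of $\tilde\eta_N$ indexed by unordered pairs are centered and uncorrelated, with second moments at most $4$. Rejecting when $\tilde\eta_N>\sqrt{8/(\alpha n(N-1))}$ therefore gives level $\alpha$. Since $\operatorname{Var}\hat\eta_N=O(\eta_n/n+1/(nN))$, the power of this test tends to one when $\eta_n\sqrt{nN}\to\infty$.

The theorem rests on the following statement, proved in Section 2.3.

**Proposition 2.2.** *Fix $k$ and $P$ satisfying (1). Let $m\to\infty$, with $\theta$ and $\rho$ as in (2), and suppose that $L\rho^2/m\to0$. Then for every $u\in\mathcal F_P$, $\max_{b\le L}|W_bu-u|\to0$ in probability.*

*Proof of Theorem 2.1.* The assumptions give $m\to\infty$ and $m/B\to0$. Moreover,
$$\frac{L\rho^2}m=O\Big(\frac{N(\log m)^{4\beta}}{Bm^{1+2\beta}}\Big)=O\Big(\frac mB\Big),$$
so Proposition 2.2 applies. Its conclusion also holds for $W_b^*$, because $\|W_b\|\le1$ gives $|W_b^*u-u|^2\le2|u|\,|W_bu-u|$.

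For deterministic operators $O_{ij}=O_{ji}^*$, let $F=\sum_{i\ne j}\langle\xi_i,O_{ij}\xi_j\rangle$, summed over one run. Write $\xi^\circ=\xi-\mu$, so that $\mathbb E|\xi^\circ|^2\le2$. Splitting $F$ into its orthogonal constant, linear and quadratic parts in the $\xi_i^\circ$ gives
$$|\mathbb EF|\le|\mu|\sum_{i\ne j}|O_{ij}\mu|,\qquad \mathbb EF^2\le(N^2\eta_n+8N)\sum_{i\ne j}|O_{ij}\mu|^2+4\sum_{i\ne j}\mathbb E|O_{ij}\xi^\circ|^2.\tag{3}$$

On one run, $N(N-1)$ times the difference between the two statistics is a sum of two such expressions. In the first, $O_{ij}=I$ on the $o(N^2)$ pairs that involve an anchor, and $O_{ij}=0$ elsewhere. In the second, $O_{ij}=I-W_{b(i)}W_{b(j)}^*$ on the remaining pairs, and we apply (3) conditionally on the anchors.

For the second expression, $\mu$ is a multiple of the fixed vector $\int g\phi\,dP\in\mathcal F_P$. Hence $\mathbb E|O_{ij}\mu|^2=o(\eta_n)$ uniformly in $i,j$. For an independent $x\sim P$, dominated convergence gives $\mathbb E\max_{i,j}|O_{ij}\phi(x)|^2\to0$. The same holds for $y\sim Q_n$, since $Q_n\to P$ in total variation.

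In both cases, therefore, $\sum\mathbb E|O_{ij}\mu|^2=o(N^2\eta_n)$ and $\sum\mathbb E|O_{ij}\xi^\circ|^2=o(N^2)$. By (3), the difference on one run has mean $o(\eta_n)$ and second moment $o(\eta_n^2+N^{-2})$. Averaging over the $n/N$ independent runs completes the proof. ∎

### 2.2 Moments of a single link

In this subsection and the next we work in $\mathcal F_P$, with $m$ large. Let $x_1,\dots,x_m$ be the anchors of one block, and set
$$\psi(x)=\frac{\phi(x)}{\sqrt{m\rho}},\quad\psi_i=\psi(x_i),\quad S=\sum_{i\le m}\psi_i\psi_i^*,\quad R=(I+S)^{-1},\quad G=(I+\Sigma/\rho)^{-1}.$$
The ridge operator of the block is $A=I-R$. Write $\bar R=\mathbb ER$, $\bar A=I-\bar R$, $\Xi=R-\bar R$ and $|v|_R^2=\langle v,\bar Rv\rangle$. After discarding a null set of $x$, (1) and (2) give
$$\langle\psi(x),G\psi(x)\rangle\le\theta,\qquad\rho\ge m^{-\beta},\qquad|\psi(x)|^2\le m^\beta,\qquad I\preceq2m^\beta G.\tag{4}$$

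We use the intrinsic dimension Bernstein inequality [17, Theorem 7.7.1], which extends to Hilbert space by finite rank compression [18]. Let $X_i$ be independent, centered and self-adjoint, with $\|X_i\|\le\theta$ and $\sum\mathbb EX_i^2\preceq V$. Then, for $t\ge\|V\|^{1/2}+\theta/3$,
$$\Pr\Big(\Big\|\sum X_i\Big\|>t\Big)\le\frac{8\operatorname{tr}V}{\|V\|}\exp\Big(-\frac{t^2/2}{\|V\|+\theta t/3}\Big).$$
Apply this to $\Delta=G^{1/2}(I+S)G^{1/2}-I$, with $V=\theta\,\Sigma(\Sigma+\rho I)^{-1}$. Here $\theta/2\le\|V\|\le\theta$ and $\operatorname{tr}V\le m\theta^2$, so
$$\Pr(\|\Delta\|>t)\le8m\exp\big(-3t^2/(8\theta)\big)\qquad(2\sqrt\theta\le t\le1).\tag{5}$$

Call the block *good* if $\|\Delta\|\le(\log m)^{-1/4}$. By (5), a block is bad with probability smaller than any power of $1/m$. On a good block, $R$ lies between $(1\pm o(1))G$, and we always have $0\preceq R\preceq2m^\beta G$. Hence there is $\delta=\delta_m\to0$ such that
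$$(1-\delta)G\preceq\bar R\preceq(1+\delta)G,\tag{6}$$
and such that, on a good block, for all $u$ and $v$,
$$|\langle u,\Xi v\rangle|\le\delta|u|_R|v|_R.\tag{7}$$

The operator $\bar A$ is positive, compact and injective. So $\bar R$ has an orthonormal eigenbasis $e_1,e_2,\dots$ with eigenvalues $\nu_1\le\nu_2\le\cdots$. By (6) and the min-max principle, $\nu_j\sim\rho/\lambda_j$ for each fixed $j$.

Along the leading eigenvectors, the variance of $\Xi$ is smaller than (7) suggests by a factor of nearly $m$.

**Lemma 2.3.** *For each fixed $j$ there is $C$ such that, for all large $m$ and all $v$,*
$$\mathbb E\langle e_j,\Xi v\rangle^2\le C\,\frac\rho m\,|v|_R^2.$$

*Proof.* Let $f$ and $f_i$ be bounded functions of the anchors, where $f_i$ does not depend on $x_i$. For $p\ge2$,
$$\|f-\mathbb Ef\|_p\le(p-1)\Big\|\Big(\sum_i(f-f_i)^2\Big)^{1/2}\Big\|_p.\tag{8}$$
Indeed, let $p'$ be conjugate to $p$, let $\|w\|_{p'}=1$, and let $d_i$ be the Doob martingale differences of $w$. Then $\mathbb E(f-\mathbb Ef)w=\sum_i\mathbb E(f-f_i)d_i$. Now use the Cauchy–Schwarz and Hölder inequalities, together with Burkholder's bound $\|(\sum d_i^2)^{1/2}\|_{p'}\le p-1$ [19].

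Let $R_i=(I+S-\psi_i\psi_i^*)^{-1}$ and $Y=\max_i|\langle\psi_i,R_ie_j\rangle|$. For $f=\langle v,Re_j\rangle$ and $f_i=\langle v,R_ie_j\rangle$, the resolvent identity and $RSR\preceq R$ give
$$f-f_i=-\langle v,R\psi_i\rangle\langle\psi_i,R_ie_j\rangle,\qquad\sum_i(f-f_i)^2\le Y^2\langle v,Rv\rangle.\tag{9}$$

Take $p=\log m$, and set
$$s=\sup_x\|\langle\psi(x),Re_j\rangle\|_p,\qquad s'=\sup_x\|\langle\psi(x),R_1e_j\rangle\|_p.$$
Since $\psi_i$ is independent of $R_i$, we have $\|Y\|_p\le m^{1/p}s'\le3s'$.

When $\|\Delta\|\le1/4$, we have $R\preceq2G$, and so $|\langle\psi(x),R\psi(x')\rangle|\le2\theta$ for all $x,x'$. By (5), the indicator of the opposite event has $L^p$ norm at most $m^{-9\beta}$, and on that event we use the crude bounds in (4). Applying (8) and (9) with $v=\psi(x)$ gives
$$s'\le s+2\theta s'+m^{-7\beta},\qquad s\le\frac{\nu_j}{\sqrt{m\rho}}+3p\sqrt{2\theta}\,s'+m^{-7\beta}.$$
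Both $2\theta$ and $3p\sqrt{2\theta}$ are at most $1/4$. Also $\nu_j=O(\rho)$ and $\rho/m\ge m^{-2\beta}$. It follows that $\|Y\|_p\le C'\sqrt{\rho/m}$ for a constant $C'$.

Finally, (8) with $p=2$ and (9) give $\mathbb E\langle e_j,\Xi v\rangle^2\le\mathbb E\,Y^2\langle v,Rv\rangle$. The event $Y\le\exp(5\beta)C'\sqrt{\rho/m}$ contributes $O(\rho/m)|v|_R^2$. By Markov's inequality, its complement has probability at most $m^{-5\beta}$. By (4) and (6), $Y^2\langle v,Rv\rangle=O(m^{2\beta})|v|_R^2$ always. The complement therefore contributes $O(m^{-3\beta})|v|_R^2$, which is smaller. ∎

### 2.3 Convergence of the transport

The product $T_b$ shrinks different directions at different exponential rates. We therefore need a perturbation bound for its polar factor that does not depend on the condition number. The next lemma is a version of a result of Li [20]. We include a proof, since our operators do not have full rank.

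**Lemma 2.4.** *If $T$ has finite rank and $J$ is invertible, then*
$$|\operatorname{pol}(JT)-\operatorname{pol}(T)|^2\le2|J-I|^2+|J^{-1}-I|^2.$$
*The same bound holds with $TJ$ in place of $JT$.*

*Proof.* Take singular value decompositions $JT=\sum s_iu_iv_i^*$ and $T=\sum t_ju_j'v_j'^*$, both of rank $q$. Put $a_{ij}=\langle u_i,u_j'\rangle$ and $b_{ij}=\langle v_i,v_j'\rangle$. The two operators have the same null space, so $\sum b_{ij}^2=q$. The left side therefore equals
$$\sum(a_{ij}-b_{ij})^2+q-\sum a_{ij}^2.$$
We have $s_ib_{ij}=t_j\langle u_i,Ju_j'\rangle$ and $t_jb_{ij}=s_i\langle u_j',J^{-1}u_i\rangle$. Adding these shows that $b_{ij}-a_{ij}$ is a convex combination of $\langle u_i,(J-I)u_j'\rangle$ and $\langle u_j',(J^{-1}-I)u_i\rangle$. Hence $\sum(a_{ij}-b_{ij})^2\le|J-I|^2+|J^{-1}-I|^2$.

The remainder $q-\sum a_{ij}^2$ is the sum of the squared distances from the $u_j'$ to the range of $JT$. That range contains each $Ju_j'$, so the remainder is at most $|J-I|^2$. The statement for $TJ$ follows by taking adjoints. ∎

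*Proof of Proposition 2.2.* Fix $r$ with $\lambda_r>\lambda_{r+1}$. If $\mathcal F_P$ has finite dimension, take $r=\dim\mathcal F_P$, in which case all terms involving $\Pi$ or $Z$ below vanish. Constants $c,C>0$ may depend on $r$, $k$, $P$, $\beta$ and $c_0$.

Let $U:\mathbb R^r\to\mathcal F_P$ have columns $e_1,\dots,e_r$, and let $\Pi=I-UU^*$. Put $\nu=\nu_r$ and $D=\operatorname{diag}(d_1,\dots,d_r)$ with $d_j=1-\nu_j$. Write $\omega=L\rho^2/m$. Since $\omega\to0$, $L$ is polynomially bounded in $m$, and all $L$ blocks are good with probability tending to one.

**Step 1: the leading subspace stays in place.** Start from $Z_0=0$, and define
$$V_b=U+Z_b,\qquad\varepsilon_b=U^*\Xi_bV_{b-1},\qquad Z_b=(\bar AZ_{b-1}-\Pi\Xi_bV_{b-1})(D-\varepsilon_b)^{-1}.$$
Then $U^*Z_b=0$ and $A_bV_{b-1}=V_b(D-\varepsilon_b)$. Consequently,
$$T_bU=(U+Z_b)M_b,\qquad M_b=(D-\varepsilon_b)\cdots(D-\varepsilon_1).\tag{10}$$

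We show that this recursion is well defined and stable as long as the blocks are good. Write $Z=Z_{b-1}$, $V=V_{b-1}$ and $|V|_R^2=\operatorname{tr}V^*\bar RV$, so that $\nu\le|V|_R^2\le r\nu+|Z|_R^2$. Suppose that $|Z|\le1$ and that block $b$ is good. By (7), $|\varepsilon_b|\le\delta\sqrt\nu\,|V|_R\le\delta|V|_R^2$. Thus $D-\varepsilon_b$ is invertible, with
$$\|(D-\varepsilon_b)^{-1}\|^2\le(1-\nu)^{-2}(1+C\delta|V|_R^2).$$
Again by (7),
$$|\bar AZ-\Pi\Xi_bV|^2\le|\bar AZ|^2+3\delta|V|_R^2.$$
Since $\nu_{r+1}/\nu\to\lambda_r/\lambda_{r+1}>1$, we have $(1-\nu_j)^2\le(1-\nu)^2-c\nu_j$ for all $j>r$. Hence $|\bar AZ|^2\le(1-\nu)^2|Z|^2-c|Z|_R^2$. Combining these bounds and using $\delta\to0$, we obtain, with a smaller $c$,
$$|Z_b|^2\le|Z_{b-1}|^2-c|Z_{b-1}|_R^2+C\delta\nu.\tag{11}$$

Now $|Z|_R^2\ge\nu|Z|^2$. Induction in (11), followed by summation, shows that if blocks $1,\dots,b$ are good then
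$$|Z_b|^2\le C\delta,\qquad\sum_{i<b}|Z_i|_R^2\le CL\nu.\tag{12}$$
This argument is deterministic, so it also applies to the blocks in reverse order. As $U^*T_b^*U=M_b^*$, it gives
$$T_b^*U=(U+\tilde Z_b)M_b^*,\qquad U^*\tilde Z_b=0,\qquad|\tilde Z_b|^2\le C\delta.\tag{13}$$

**Step 2: little rotation accumulates inside the subspace.** Set $\varepsilon_b=0$ if some block before $b$ is bad. The $\varepsilon_b$ are then uniformly bounded martingale differences. Until a bad block has occurred, Lemma 2.3 bounds the conditional second moment of $\varepsilon_b$ by $C(\rho/m)(r\nu+|Z_{b-1}|_R^2)$.

The sum in (12) covers all the terms $|Z_{b-1}|_R^2$ except the one at the first bad block. That term is at most $1$, and it is present with probability $o(L\nu)$. Since $\nu=O(\rho)$,
$$\sum_{b\le L}\mathbb E|\varepsilon_b|^2\le C\omega.\tag{14}$$

Fix $j\le r$, and let $\wedge^jM$ denote the matrix of $j\times j$ minors of $M$. Put
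$$X_b=\frac{\wedge^jM_b}{(d_1\cdots d_j)^b},\qquad\Theta=\frac{\wedge^jD}{d_1\cdots d_j}.$$
The matrix $\Theta$ is diagonal with entries in $(0,1]$, and its entry indexed by $\{1,\dots,j\}$ is $1$. By the Cauchy–Binet formula, $X_b=(\Theta+\ell_b+q_b)X_{b-1}$, where $\ell_b$ is a deterministic bounded linear function of $\varepsilon_b$ and $|q_b|\le C|\varepsilon_b|^2$. Hence
$$X_b-\Theta^b=\sum_{i\le b}\Theta^{b-i}(\ell_i+q_i)X_{i-1}.$$

Let $\tau$ be the first $b$ with $|X_b-\Theta^b|>1$, or $L$ if there is none. For $i\le\tau$ we have $|X_{i-1}|\le C$. In each entry of the sum, the weights from $\Theta^{b-i}$ lie in $[0,1]$ and are monotone in $i$. For $b\le\tau$, summation by parts therefore bounds the contribution of the $\ell_i$ by twice the maximal absolute value of that entry of the martingale $\sum_{i\le b\wedge\tau}\ell_iX_{i-1}$. Doob's inequality and (14) give
$$\mathbb E\max_{b\le\tau}|X_b-\Theta^b|\le C(\sqrt\omega+\omega).$$
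It follows that $\max_{b\le L}|X_b-\Theta^b|\to0$ in probability.

In particular, with probability tending to one, all leading principal minors of all the $M_b$ are positive. We may then factor $M_b=E_b\Lambda_bF_b$, with $E_b$ unit lower triangular, $\Lambda_b$ positive diagonal and $F_b$ unit upper triangular. For $i>j$,
$$(E_b)_{ij}=\frac{\det M_b[\{1,\dots,j-1,i\},\{1,\dots,j\}]}{\det M_b[\{1,\dots,j\},\{1,\dots,j\}]}.$$
This is an off-diagonal entry of $X_b$ divided by its leading entry. The transposed formula holds for $F_b$. Thus $E_b\to I$ and $F_b\to I$ in probability, uniformly in $b\le L$.

**Step 3: the polar factor.** Decompose $\mathcal F_P$ into the range of $U$ and its orthogonal complement. When all blocks are good and the factorization exists, (10) and (13) give
$$T_b=\begin{pmatrix}E_b&0\\Z_bE_b&I\end{pmatrix}\begin{pmatrix}\Lambda_b&0\\0&T_b'\end{pmatrix}\begin{pmatrix}F_b&F_b\tilde Z_b^*\\0&I\end{pmatrix},$$
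where the Schur complement $T_b'$ has finite rank. The outer factors, and hence their inverses, differ from $I$ by $o(1)$ in Hilbert–Schmidt norm, in probability and uniformly in $b$. The polar factor of the middle term is the identity on the range of $U$. Two applications of Lemma 2.4 give $\max_b|W_bU-U|\to0$ in probability. This finishes the finite dimensional case.

In general, let $u$ be a unit eigenvector of $\Sigma$ with eigenvalue $\lambda>0$. Then $|W_bu-u|\le|W_bU-U|+2|\Pi u|$, and by (6),
$$|\Pi u|^2\le|u|_R^2/\nu_{r+1}\to\lambda_{r+1}/\lambda.$$
Since $r$ can be arbitrarily large, the proposition holds for $u$. Such vectors span a dense subspace of $\mathcal F_P$ and $\|W_b\|\le1$, so it holds on all of $\mathcal F_P$. ∎

## 3 A synthetic example

We now show that the exponent $2+2\beta$ cannot be increased, whatever function of the available kernel values is used.

### 3.1 The distributions

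Fix $\beta\ge1$. Let $a_1=1$, and $a_j=2^{j(1-\beta)}j^{-2\beta}$ for $j\ge2$. Let $\mathcal X\subset\ell^2$ be the product over $j\ge1$ of the spheres of radius $\sqrt{a_j}$ in $\mathbb R^{2^j}$. This set is compact. Let $P$ be the product of the uniform distributions, and let $k(x,x')=\exp(-|x-x'|^2/2)$.

The first factor is the unit circle. Write $\zeta(x)$ for the angle of $x$ on it, and put
$$dQ_t=(1+t\cos\zeta)\,dP,\qquad0\le t\le1.$$
The kernel is a product over the spheres, and $\mathbb E[\cos\zeta\cos\zeta'\exp\cos(\zeta-\zeta')]>0$ for independent uniform angles. Hence $\eta=ct^2$ for a constant $c>0$.

We check condition (1). The product of the orthogonal groups acts transitively on $\mathcal X$ and preserves $k$ and $P$. The left side of (1) is therefore constant in $x$, and equals
$$\operatorname{tr}\Sigma(\Sigma+\rho I)^{-1}\le\rho^{-1/\beta}\operatorname{tr}\Sigma^{1/\beta}.$$
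All points have the same norm, so $k(x,x')$ is a constant multiple of $\exp\langle x,x'\rangle$. Expanding the exponential on each sphere writes $k$ as a sum of positive semidefinite kernels, indexed by finitely supported sequences $(l_j)$. The integral operator of each has rank at most $\prod_j2^{jl_j}$ and trace at most $\prod_ja_j^{l_j}/l_j!$.

On positive operators, $T\mapsto\operatorname{tr}T^{1/\beta}$ is subadditive [21], and is at most $(\operatorname{rank}T)^{1-1/\beta}(\operatorname{tr}T)^{1/\beta}$. Thus
$$\operatorname{tr}\Sigma^{1/\beta}\le\prod_{j\ge1}\sum_{l\ge0}\frac{\big(a_j^{1/\beta}2^{j(1-1/\beta)}\big)^l}{(l!)^{1/\beta}}<\infty,$$
because $a_j^{1/\beta}2^{j(1-1/\beta)}=j^{-2}$ for $j\ge2$. So Theorem 2.1 applies to this example.

### 3.2 Finite sample lower bound

**Theorem 3.1.** *For the example above there is $C=C(\beta)$ with the following property. Let $B\ge2$ divide $n$, and let $t\in[0,1]$. Every linked test, possibly randomized, satisfies*
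$$\big|\Pr\nolimits_{P,Q_t}(\text{reject})-\Pr\nolimits_{P,P}(\text{reject})\big|\le\tfrac12\sqrt{\exp(2z+z^2)-1},$$
*where*
$$z=t^2\sqrt{n\,\min\{n,\;CB^{2+2\beta}(\log B)^{4\beta}\}}.$$
*For tests that use kernel values within blocks only, the bound holds with $z=t^2\sqrt{nB}$.*

For instance, take $\beta=1$ and $B=o(n^{1/4}/\log n)$. We can choose $t_n\to0$ with $nt_n^2\to\infty$ and $z\to0$. The quadratic time test then has power tending to one, while no linked test has asymptotic power above its level.

On $\mathcal X$, a value of $k$ determines the corresponding inner product and distance. The theorem therefore also covers tests that select or combine radial kernels.

The proof uses the fact that inner products on a high dimensional sphere conceal a small shift.

**Lemma 3.2.** *Take $\ell\ge2$ blocks of $q\ge2$ independent uniform unit vectors in $\mathbb R^d$, with $d\ge8q$. Let $\Gamma$ be the array of inner products between distinct vectors in the same or in adjacent blocks.*

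*(a) Given all the diagonal blocks of $\Gamma$, the blocks $\Gamma_{b,b+1}$ are independent, and the law of $\Gamma_{b,b+1}$ depends only on $\Gamma_{bb}$ and $\Gamma_{b+1,b+1}$.*

*(b) For any fixed symmetric array $H$ of the same shape, $\operatorname{TV}(\Gamma,\Gamma+H)\le2\sqrt d\,|H|$.*

*Proof.* The Gram matrix of $l\le d$ independent uniform unit vectors has density proportional to $\det^{(d-l-1)/2}$ in its off-diagonal entries [22, Section 5.1]. Regard $\Gamma_{bb}$ as a Gram matrix with unit diagonal, and let $\Omega_b$ be the Gram matrix of blocks $b$ and $b+1$ together. By rotation invariance, the law of $\Omega_b$ given the vectors in blocks $1,\dots,b$ depends only on $\Gamma_{bb}$. So $\Gamma$ has density
$$f\propto\prod_{b=1}^{\ell-1}(\det\Omega_b)^{(d-2q-1)/2}\prod_{b=2}^{\ell-1}(\det\Gamma_{bb})^{-(d-q-1)/2}$$
on the set where every $\Omega_b\succ0$. This proves (a).

Fischer's inequality $\det\Omega_b\le\det\Gamma_{bb}\det\Gamma_{b+1,b+1}$, together with $\det\Gamma_{bb}\le1$, shows that $f=O((\det\Omega_b)^{(d-3q-1)/2})$ for each $b$. This exponent exceeds $4$, while the first two derivatives of $\log f$ are $O(\max_b(\det\Omega_b)^{-2})$. Hence $f$, extended by zero, is $C^2$ with compact support.

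Let $H_b$ be the restriction of $H$ to blocks $b$ and $b+1$, with zero diagonal. We have $\int\partial_H^2f=0$. By concavity of $\log\det$, the second product in $f$ makes a nonpositive contribution to $-\partial_H^2\log f$. Therefore
$$\int\frac{(\partial_Hf)^2}f=\mathbb E[-\partial_H^2\log f]\le\frac d2\sum_b\mathbb E\operatorname{tr}\big[(\Omega_b^{-1}H_b)^2\big]\le\frac d2\sum_b\operatorname{tr}\big(H_b^2\,\mathbb E\Omega_b^{-2}\big).$$

By invariance under permutations and sign changes, $\mathbb E\Omega_b^{-2}$ is a multiple of $I$. Multiplying the unit vectors by independent $\chi_d$ variables turns $\Omega_b$ into a standard Wishart matrix $W$ of order $l=2q\le d/4$. Jensen's inequality, applied to each squared entry of the inverse, gives $\mathbb E\operatorname{tr}\Omega_b^{-2}\le d^2\,\mathbb E\operatorname{tr}W^{-2}$. The inverse Wishart moment formula [23] states that
$$\mathbb EW^{-2}=\frac{d-1}{(d-l)(d-l-1)(d-l-3)}\,I\preceq\frac6{d^2}I.$$
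Since $\sum_b|H_b|^2\le2|H|^2$, we get $\int(\partial_Hf)^2/f\le6d|H|^2$. Finally,
$$\operatorname{TV}(\Gamma,\Gamma+H)\le\tfrac12\int|\partial_Hf|\le\tfrac12\sqrt{6d}\,|H|.\qquad∎$$

*Proof of Theorem 3.1.* We bound a $\chi^2$ divergence and use $\operatorname{TV}\le\frac12\sqrt{\chi^2}$.

Each block contains $q=2B$ points. Choose $j$ with $d=2^j\in[8q,16q)$, and set
$$a=a_j,\qquad\ell=1+\lceil32\pi^2dq^2/a^2\rceil,\qquad N=\ell B.$$
Then $N\le CB^{2+2\beta}(\log B)^{4\beta}$. For the complete data, $1+\chi^2=(1+t^2/2)^n\le\exp(nt^2/2)$, which proves the bound for linked tests if $N>n$. Otherwise, enlarge the sample to $J=\lceil n/N\rceil\le2n/N$ runs of $\ell$ blocks each. This can only help the test.

For sample points $u,v$ in the same or in adjacent blocks, the test sees
$$\langle u,v\rangle=\cos(\zeta(u)-\zeta(v))+a\Gamma_{uv}+(\text{terms from the other spheres}),$$
where $\Gamma$ comes from sphere $j$. The last terms are independent of the rest and have the same law under both hypotheses. It suffices to consider tests that observe
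$$Y_{uv}=a^{-1}\cos(\zeta(u)-\zeta(v))+\Gamma_{uv}.$$

**Step 1: a slow random rotation.** Let $s_1,\dots,s_J$ be fair bits, independent of each other and of the data. To block $b$ of run $i$ assign the angle
$$\vartheta=\pi\Big(s_1+\dots+s_{i-1}+s_i\frac{b-1}{\ell-1}\Big).$$
Give the test the additional information $\tilde\zeta(u)=\zeta(u)+\vartheta(u)\pmod{2\pi}$ for every point $u$.

The angle $\vartheta$ is constant within a block, and does not change across the boundary between two runs. For pairs of either kind, $\cos(\zeta(u)-\zeta(v))$ is thus a function of $\tilde\zeta$ alone. In particular, the diagonal blocks of $\Gamma$ can be recovered from $Y$ and $\tilde\zeta$.

Let $Y^{(i)}$ be the part of $Y$ inside run $i$. By Lemma 3.2(a), the entries of $Y$ between runs can be simulated from $\tilde\zeta$ and the $Y^{(i)}$, without knowing $s$ or the hypothesis. We may discard them.

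**Step 2: erasing the bits.** Given $(\tilde\zeta,s)$, the arrays $Y^{(i)}$ are independent. The law of $Y^{(i)}$ depends only on $\tilde\zeta$ and $s_i$, and is the same under both hypotheses. Call it $\mathcal K_{s_i}$.

The laws $\mathcal K_0$ and $\mathcal K_1$ are translates of the law of $\Gamma$ on one run. They differ by a shift with at most $2(\ell-1)q^2$ nonzero entries, each of size at most $\pi/(a(\ell-1))$. By Lemma 3.2(b), for every $\tilde\zeta$,
$$\operatorname{TV}(\mathcal K_0,\mathcal K_1)\le2\sqrt{\frac{2\pi^2dq^2}{a^2(\ell-1)}}\le\frac12.$$
Hence $\mathcal K_{s_i}=\frac12\mathcal K_*+\frac12\mathcal K_{s_i}'$, where $\mathcal K_*$ is the normalized minimum of the two densities and $\mathcal K_{s_i}'$ is a probability law.

Erase each $s_i$ independently with probability $1/2$, and let $\sigma$ record the erasure pattern and the surviving bits. Draw $Y^{(i)}$ from $\mathcal K_*$ if $s_i$ is erased, and from $\mathcal K_{s_i}'$ otherwise. This generates the $Y^{(i)}$ from $(\tilde\zeta,\sigma)$ by the same rule under both hypotheses. It remains to bound the $\chi^2$ divergence between the two laws of $(\tilde\zeta,\sigma)$.

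**Step 3: the second moment.** Under $\mathcal H_0$, the angles $\tilde\zeta$ are independent, uniform and independent of $\sigma$. The likelihood ratio is the average of
$$\prod_u\big(1+t\cos(\tilde\zeta(u)-\vartheta(u))\big)$$
over the erased bits, where $u$ ranges over the $y$-sample. Let $s'$ be a conditionally independent copy of $s$ given $\sigma$, with angles $\vartheta'$. Then
$$1+\chi^2=\mathbb E\prod_u\Big(1+\frac{t^2}2\cos(\vartheta(u)-\vartheta'(u))\Big)\le\mathbb E\exp\Big(\frac{t^2}2\sum_u\cos(\vartheta(u)-\vartheta'(u))\Big).\tag{15}$$

The events $s_i\ne s_i'$ are independent and have probability $1/4$. Put $w_0=1$ and $w_i=(-1)^{s_i-s_i'}w_{i-1}$. The cosines in run $i$ sum to $Nw_{i-1}$ if $s_i=s_i'$, and to zero otherwise. In both cases the sum is $N(w_{i-1}+w_i)/2$.

The variables $h_i=w_i-w_{i-1}/2$ are martingale differences, each conditionally confined to an interval of length $2$. They satisfy
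$$\sum_{i=1}^J\frac{w_{i-1}+w_i}2=2\sum_{i=1}^Jh_i+\frac32(1-w_J)\le2\sum_{i=1}^Jh_i+3.$$
Hoeffding's lemma now gives
$$1+\chi^2\le\exp\big(\tfrac32Nt^2+\tfrac12JN^2t^4\big)\le\exp(2z+z^2).$$

Finally, suppose the test uses values within blocks only. Rotate the circle in each block independently by $0$ or $\pi$, with equal probabilities. The observed values are unchanged, and the calculation in (15) gives
$$1+\chi^2\le\cosh(Bt^2/2)^{n/B}\le\exp(nBt^4/8).\qquad∎$$

## 4 Discussion

For a fixed kernel and distribution, evaluating the kernel between adjacent blocks raises the effective block size from $B$ to $B^{2+2\beta}$, up to logarithms, and no larger exponent holds under (1) alone. The two proofs describe the same mechanism. The Gram matrix of one block determines its feature vectors only up to an orthogonal transformation, which can prevent evidence from different blocks from being added coherently. In the worst case $\beta=1$, a link fixes the relative orientation of two blocks with an error of variance about $B^{-3}$. The orientation then survives for about $B^3$ links, or $B^4$ observations.

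Theorem 2.1 is asymptotic in a fixed $P$, and its rate cannot be made uniform over distributions. To see this, let $u$ be uniform on the unit sphere of $\mathbb R^{16B}$. Compare the case where both samples are distributed as $(t,u)$ with the case where the second is distributed as $(-t,u)$. For the Gaussian kernel and $t\le1$, the alternative has $\eta\asymp t^2$, yet Lemma 3.2(b) bounds the advantage of any linked test by $O(t^2B\sqrt n)$.

The lower bound concerns access to the data and not running time. It does not apply to tests that keep landmarks indefinitely or read coordinates. The upper bound assumes exact arithmetic. The matrices $C_b$ become very ill-conditioned along the chain, and we have not studied their numerical treatment or the behavior of the test at moderate sample sizes.

Finally, a factor $(\log B)^{8\beta}$ separates the two effective block sizes. The logarithms in the upper bound come from the size of the ridge, and those in the lower bound from requiring one distribution to be hard at every scale. We do not know the exact logarithmic order.

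## References

[1] W. Zaremba, A. Gretton, M. Blaschko. $B$-tests: Low variance kernel two-sample tests. NIPS, 2013. arXiv:1307.1954.

[2] A. Gretton, K. Borgwardt, M. Rasch, B. Schölkopf, A. Smola. A kernel two-sample test. *JMLR* 13, 2012.

[3] C. Domingo-Enrich, R. Dwivedi, L. Mackey. Compress then test: Powerful kernel testing in near-linear time. AISTATS, 2023.

[4] A. Schrab, I. Kim, B. Guedj, A. Gretton. Efficient aggregated kernel tests using incomplete U-statistics. NeurIPS, 2022.

[5] A. Ramdas, S. Reddi, B. Póczos, A. Singh, L. Wasserman. Adaptivity and computation-statistics tradeoffs for kernel and distance based high dimensional two sample testing. arXiv:1508.00655.

[6] A. Chatalic, M. Letizia, N. Schreuder, L. Rosasco. A scalable Nyström-based kernel two-sample test with permutations. arXiv:2502.13570.

[7] I. Choi, I. Kim. Computational-statistical trade-off in kernel two-sample testing with random Fourier features. arXiv:2407.08976.

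[8] I. Choi, S. Pandey, P. Sarkar. Minimax-optimal kernel two-sample testing in sub-quadratic time. arXiv:2612.05470.

[9] N. Immorlica, B. Lucier, M. Mobius, J. Siderius. Online algorithms with limited data retention. FORC, 2024.

[10] W. Bishop, B. Yu. Deterministic symmetric positive semidefinite matrix completion. NIPS, 2014.

[11] R. Zheng, M. Tang. Chain-linked multiple matrix integration via embedding alignment. arXiv:2412.02791.

[12] R. Zheng, D. De, D. Kunisky. Global synchronization for multi-source data integration under blockwise missing patterns. arXiv:2609.38141.

[13] N. D. Mermin, H. Wagner. Absence of ferromagnetism or antiferromagnetism in one- or two-dimensional isotropic Heisenberg models. *Phys. Rev. Lett.* 17, 1966.

[14] E. Abbe, L. Massoulié, A. Montanari, A. Sly, N. Srivastava. Group synchronization on grids. arXiv:1706.08561.

[15] Y. Polyanskiy, Y. Wu. Application of the information-percolation method to reconstruction problems on graphs. *Math. Stat. Learn.* 2, 2020.

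[16] S. Fischer, I. Steinwart. Sobolev norm learning rates for regularized least-squares algorithms. *JMLR* 21, 2020.

[17] J. Tropp. An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn.* 8, 2015.

[18] S. Minsker. On some extensions of Bernstein's inequality for self-adjoint operators. *Statist. Probab. Lett.* 127, 2017.

[19] D. Burkholder. Sharp inequalities for martingales and stochastic integrals. *Astérisque* 157–158, 1988.

[20] R.-C. Li. Relative perturbation bounds for the unitary polar factor. *BIT* 37, 1997.

[21] C. McCarthy. $c_p$. *Israel J. Math.* 5, 1967.

[22] R. Muirhead. *Aspects of Multivariate Statistical Theory*. Wiley, 1982.

[23] D. von Rosen. Moments for the inverted Wishart distribution. *Scand. J. Statist.* 15, 1988.

[24] Y. Ingster, I. Suslina. *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, 2003.
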